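# Tight Regret Bounds for Noisy Optimization of an Unknown Lévy Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a Lévy process on $[0,1]$ from $T$ adaptive evaluations with Gaussian noise of variance $\sigma^2$. The law of the process is unknown and is only assumed to have a finite mean, so its path may jump in every interval. For fixed $\sigma>0$, the best expected cumulative regret that can be guaranteed over this class is $\Theta(\sigma\sqrt T\log T)$, and the best expected simple regret is $\Theta(\sigma/\sqrt T)$. The leading constants in the upper bounds do not depend on the process. Both lower bounds hold for one fixed process whose law is known to the algorithm. We also obtain cumulative regret $\sqrt T\,\mathrm{poly}(\log T)$ for every integrable Lévy sheet in every dimension, again without knowledge of its law.

## I. Introduction

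In Bayesian optimization, a random function $f$ is drawn once and then queried at points $x_1,\dots,x_T$, after which a point $x^{(T)}$ is reported. With $M=\sup f$, the *simple regret* and the *cumulative regret* are
$$r_T=M-f(x^{(T)}),\qquad R_T=\sum_{t=1}^T\big(M-f(x_t)\big).$$

Wang, Tan and Scarlett [1] proved that Brownian motion (BM) admits $\mathbb E[R_T]=O(\sigma\sqrt T\log T)$, nearly the rate known for smooth Gaussian processes. They suggested that Hölder-type continuity can take the place of smoothness. They also asked about other non-smooth processes, multi-dimensional variants, and unknown parameters.

We address these three questions together, and find that the rate survives without continuity, Gaussianity or a known prior. Stationary independent increments are enough. This class includes stable processes, compound Poisson processes and BM with jumps, which are standard models for signals with abrupt changes.

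### A. Related Work

The closest work is [1]. For BM, it gives upper bounds $O(\sigma\sqrt T\log T)$ and $O(\sigma\log T/\sqrt T)$ on the two regrets, and lower bounds that are smaller by a factor of $(\log T)^{3/2}$. It builds on the noiseless algorithm of Grill, Valko and Munos [2] and on Scarlett's analysis of smooth Gaussian processes [3]. Regret $\sqrt T\,\mathrm{poly}(\log T)$ has since been established for smooth Matérn priors in higher dimensions [4], [5]. All of these results concern a known Gaussian prior with continuous paths.

For deterministic functions, square-root regret is possible without knowing the smoothness, provided that $f$ is unimodal [6], or is continuous with finitely many polynomial-like maxima [7]. Krishnamurthy *et al.* [8] dispense with continuity by competing with a smoothed benchmark in place of $M$. In the "Lévy bandits" of [9], each arm's payoff is a Lévy process in time, which is a different problem. Ivanovs [10] describes the scaling limits of Lévy processes at their supremum, whereas we need estimates that are uniform over scales and laws.

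### B. Contributions

1. We give an algorithm that knows only $T$ and $\sigma$ and attains regret $O(\sigma\sqrt T\log T)$ or $O(\sigma/\sqrt T)$, according to the criterion, for every integrable Lévy process (Theorem 1).
2. We prove matching lower bounds (Theorem 2). In particular, the factor $\log T$ is necessary, so the usual conversion of cumulative regret into simple regret is suboptimal here.
3. We extend the square-root rate, up to logarithms, to all integrable Lévy sheets in all dimensions (Theorem 3).

The main probabilistic ingredient is Lemma 1. It states that the whole near-optimal set of a Lévy process is rarely much larger than the near-optimal interval around its maximizer.

### C. Discussion of Existing Approaches

The algorithms of [1], [2] discard an interval when its endpoint values, plus a modulus of continuity, are too low. This fails in the presence of jumps. An upward jump quickly followed by a downward jump can hide the maximum in any interval. Such spikes may occur at every height, and Theorem 2 shows that guarding against them can cost order $\sigma\sqrt T$ at each of about $\log T$ heights.

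We therefore allow each epoch to fail, with a probability inversely proportional to the number of points it tests. To obtain the exact order, we also avoid a union bound over these points. Most tests have constant error probability, and we correct their errors by retaining every run of cells in which a constant fraction passed.

Sequential tests on randomly drawn arms are familiar from infinite-armed bandits [11], [12]. Our proof of Lemma 1 uses the classical decomposition of a random walk at its maximum [13], Tanaka's reversal of ladder excursions [14], and a standard renewal estimate [15]. Products of ladder renewal functions also serve as a length scale in [16].

### D. Paper Organization

Section II fixes the model. Sections III and IV contain the upper and lower bounds in one dimension, and Section V treats Lévy sheets. Section VI concludes. The longer probabilistic proofs are in Section VII, and the Appendix states the known results that we use.

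## II. Problem Setup

Let $f$ be a real Lévy process restricted to $[0,1]$. Thus $f(0)=0$, the increments are stationary and independent, and the paths are right-continuous with left limits. A query at $x_t$ returns $y_t=f(x_t)+z_t$, where the $z_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$. Algorithms may be randomized. Throughout, $T\ge4$ and $\sigma\ge0$.

Let $\operatorname{osc}_A=\sup_Af-\inf_Af$, and omit the subscript when $A$ is the whole domain. Our only assumption is that
$$D:=\mathbb E[\operatorname{osc}]<\infty,$$
which is equivalent to $\mathbb E|f(1)|<\infty$.

The *near-optimal set* is $L(\varepsilon)=\{x:f(x)\ge M-\varepsilon\}$. Let $x^*$ be the first maximizer of $f^*(x)=\max(f(x),f(x-))$, where $f^*(0)=0$. The *plateau* $I(\varepsilon)$ is the largest open interval contained in $L(\varepsilon)$ whose closure contains $x^*$. Both sets increase with $\varepsilon$.

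We write $|A|$ for Lebesgue measure. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

## III. Upper Bounds

**Theorem 1.** *Algorithm 1 takes as input only $T$, $\sigma$ and the regret criterion. For every Lévy process with $D<\infty$, it achieves, for the respective criteria,*
$$\mathbb E[R_T]\le C\sqrt T\,\big(\sigma\log T+1+D^2\big),\qquad \mathbb E[r_T]\le C\Big(\frac{\sigma}{\sqrt T}+\frac{1+D^2}{T}\Big).$$

The theorem also covers the Ornstein–Uhlenbeck process $df=-\vartheta f\,dx+v\,dW$, $f(0)=0$, with unknown $\vartheta,v>0$. By Girsanov's formula, its law has density at most $e^{\vartheta/2}$ with respect to that of $vW$, so the bounds hold with this extra factor.

### A. Description of the Algorithm

There are three subroutines, each run at some accuracy $\varepsilon$. Put $m=\lfloor\sigma^2/\varepsilon^2\rfloor+1$. The subroutines add independent Gaussian noise to their observations so that the noise variance is exactly $m\varepsilon^2$. Below, $A$ is a finite union of intervals with $|A|>0$.

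- **Test$(x,\theta,n)$.** Query $x$ repeatedly. Reject as soon as the running sum of $y_i-\theta$ falls below $-m\varepsilon$. Accept if this has not happened after $n$ queries.
- **Search$(A,\theta,B)$.** Draw $B$ independent uniform points of $A$ and test them in turn, with $n=2m+\lceil m\ln(B)/16\rceil$. Return the first accepted point. Return nothing if no point is accepted within a total of $20Bm$ queries.
- **Shrink$(A,\theta,B)$.** Cut $A$, from left to right, into $B$ cells of equal measure. Test one uniform point of each cell with $n=40m$, and mark the cell if its point is accepted. Return the union of all runs of consecutive cells in which at least a quarter of the cells are marked. If no cell is marked, return $A$.

When $B=0$, Search returns nothing and Shrink returns $A$.

Define
$$\rho=2\sigma\sqrt{\ln T},\qquad\delta_k=(3/4)^k(1+4\rho),\qquad\varepsilon_k=\delta_k/64,$$
and let $m_k$ be the value of $m$ at accuracy $\varepsilon_k$. Let $K$ be the first index with $\delta_K\le\sigma/\sqrt T+1/T$. Then $1\le K\le C\log T$. The grid size $G$ and the budgets $\beta_k$ depend on the criterion:
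$$\text{cumulative:}\qquad G=\lceil\sqrt T\rceil,\qquad\beta_k=\sqrt{\frac{T\delta_k}{1+m_k\delta_k}},\tag{1}$$
$$\text{simple:}\qquad G=\lfloor T/4\rfloor,\qquad\beta_k=\frac{T}{1800\,m_k}\Big(\sqrt{\frac{\delta_k}{\delta_0}}+\sqrt{\frac{\delta_K}{\delta_k}}\Big).\tag{2}$$

The algorithm maintains an active set $A_k$ and a bracket $[a_k,a_k+\delta_k]$ for $M$.

> **Algorithm 1.**
>
> 1. Query $0,1/G,\dots,1$ once each. Let $\hat x$ be a point with the largest observation $y_{\max}$. Set $a_0=y_{\max}-\rho$ and $A_0=[0,1]$.
> 2. For $k=0,\dots,K-1$, with accuracy $\varepsilon_k$ and $B_k=\lfloor\beta_k\rfloor$:
>    - Run Search$(A_k,a_k+\delta_k/2,B_k)$. If it returns a point, replace $\hat x$ by that point and set $a_{k+1}=a_k+\delta_k/4$. Otherwise set $a_{k+1}=a_k$.
>    - Set $A_{k+1}=\text{Shrink}(A_k,a_k-2\varepsilon_k,B_k)$.
> 3. Spend the remaining queries at $\hat x$, and report $\hat x$.

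Epoch $k$ uses at most $60B_km_k$ queries. Under (2), the epochs use at most $T/2$ queries in total, so the algorithm finishes in time. Under (1), we let it run to completion in the analysis and count only its first $T$ queries.

### B. Auxiliary Lemmas

The first lemma is proved in Section VII-A.

**Lemma 1.** *Let $f$ be any Lévy process, and let $0<\varepsilon\le\gamma$ and $s>0$.*

*(a) We have $\mathbb P\big[|L(\gamma)|>s|I(\varepsilon)|\big]\le C(\gamma/\varepsilon)^2/s$.*

*(b) If $u\in(0,1]$ and $\mathbb P[\operatorname{osc}_{[0,u]}\le\gamma]\ge\frac12$, then $\mathbb P\big[u>s|I(\varepsilon)|\big]\le C(\gamma/\varepsilon)^2/s$.*

**Lemma 2.** *Let $M_G=\max_if(i/G)$. Then $\mathbb P[M-M_G>y]\le CD^2/(Gy^2)$ for all $y>0$.*

*Proof.* The event implies $|I(y)|\le1/G$. For $y\le2D$, apply Lemma 1(b) with $u=1$ and $\gamma=2D$.

For $y>2D$, let $p=\mathbb P[\operatorname{osc}_{[0,1/G]}>y]$. Independence and Markov's inequality give $(1-p)^G\ge1-D/y$, so $Gp\le2D/y$. If $M-M_G>y$, then in some grid interval the process rises more than $y$ above its starting value. It also oscillates by more than $y$ within time $1/G$ after first doing so. By the strong Markov property, this has probability at most $Gp^2$. ∎

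In the next three lemmas, $f$ is fixed.

**Lemma 3.** *Let $\mu=\theta-f(x)$, and let $N$ be the number of queries made by* Test$(x,\theta,n)$.

*(a) If $\mu\le-\varepsilon$, the test accepts with probability at least $3/4$.*

*(b) If $\mu\ge\varepsilon$ and $2m\varepsilon/\mu\le j\le n$, the test survives $j$ queries with probability at most $\exp(-j\mu^2/(8m\varepsilon^2))$. Moreover, for $\mu\ge\varepsilon$ we have $\mathbb E[N-1]\le10m\varepsilon/\mu$ and $\mathbb E[N^2]\le Cm^2$.*

*(c) If $\mu\le\varepsilon$, the test accepts with probability at least $\frac12e^{-4n/m}$.*

*Proof.* In (a), $\exp\big(-\frac2{m\varepsilon}\sum_{i\le j}(y_i-\theta)\big)$ is a supermartingale, so rejection has probability at most $e^{-2}$.

In (b), survival requires the first $j$ noise terms to sum to at least $j\mu/2$. The Gaussian tail bound gives the first claim, and summing over $j$ gives the moment bounds.

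In (c), monotonicity lets us take $\mu=\varepsilon$. The likelihood ratio of $\mu=-\varepsilon$ to $\mu=\varepsilon$ over $n$ observations has second moment $e^{4n/m}$. Now apply Cauchy–Schwarz and (a). ∎

**Lemma 4.** *Let $B\ge1$, and suppose that $f\ge\theta+\varepsilon$ on a fraction $w\ge0$ of $A$. Then* Search$(A,\theta,B)$ *returns nothing with probability at most $e^{-wB/2}+C/B$.*

*Let $Y=(\theta-16\varepsilon-f(x))_+$ if a point $x$ is returned, and $Y=0$ otherwise. Then $\mathbb P[Y>0]\le1/B$ and $\mathbb E[Y]\le\varepsilon/B$.*

*Proof.* Generate all $B$ tests independently in advance. They all reject with probability at most $(1-3w/4)^B$.

Next consider the query limit. The tests with $\mu>\varepsilon$ have total length with mean at most $11Bm$ and variance at most $CBm^2$. This length exceeds $12Bm$ with probability at most $C/B$. Every other test accepts with probability at least $cB^{-1/4}$, by Lemma 3(c). Hence more than $\lceil\sqrt B\rceil$ of those tests are reached with probability at most $\exp(-cB^{1/4})\le C/B$. Since $\lceil\sqrt B\rceil n\le8Bm$, the first claim follows.

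By Lemma 3(b), a point with $\mu\ge16\varepsilon$ is accepted with probability at most $B^{-2}e^{-\mu^2/(4\varepsilon^2)}$. Summing over the $B$ tests gives both bounds on $Y$. ∎

**Lemma 5.** *Let $B\ge1$, and suppose that $f\ge\theta+\varepsilon$ on an interval $I\subseteq A$ with $|I|\ge w|A|$. With probability at least $1-2e^{-wB/8}-C/B$, the output $A'$ of* Shrink$(A,\theta,B)$ *satisfies*
$$I\subseteq A',\qquad|A'|\le8\,|\{f>\theta-\varepsilon\}|+|A|/8.$$

*Proof.* The interval $I$ meets a run of $q\ge wB$ cells, and it contains all of them except possibly the first and last. The claim is trivial if $q\le3$. Otherwise, by Lemma 3(a) and Hoeffding's inequality, at least $(q-2)/2\ge q/4$ cells of the run are marked, except with probability $e^{-(q-2)/8}$. In that case $I\subseteq A'$.

A point with $\mu\ge\varepsilon$ is accepted with probability at most $e^{-5}<1/128$. By Hoeffding's inequality, the fraction of marked cells is at most $|\{f>\theta-\varepsilon\}|/|A|+1/64$, except with probability $e^{-cB}$. A minimal family of qualifying runs with union $A'$ covers each cell at most twice. Thus $A'$ has at most eight times as many cells as are marked. ∎

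### C. Completion of the Proof of Theorem 1

**Failure probabilities.** Define $\Sigma_0=1$ and $\Sigma_{k+1}=\Sigma_k/8+8|L(2\delta_k)|$, so that
$$\Sigma_k=8^{-k}+\sum_{j<k}8^{j-k+2}|L(2\delta_j)|.$$
Let $\mathcal G_k$ be the event that, for all $j\le k$,
$$a_j\le M\le a_j+\delta_j,\qquad I(\varepsilon_j)\subseteq A_j,\qquad|A_j|\le\Sigma_j.$$
We claim that
$$\mathbb P[\mathcal G_k\setminus\mathcal G_{k+1}]\le C\chi_k/\beta_k,\qquad\text{where }\chi_k=1+(D/\delta_0)^2(4/9)^k.\tag{3}$$

We may assume that $\beta_k\ge1$. Put $w_k=|I(\varepsilon_k)|/\Sigma_k$, which depends only on $f$. Condition on $f$ and on a history for which $\mathcal G_k$ holds.

- If Search returns a point and $Y=0$ in Lemma 4, the new bracket contains $M$.
- If Search returns nothing, the new bracket contains $M$ unless $M>a_k+48\varepsilon_k$. In that case, $f$ exceeds the Search threshold by more than $\varepsilon_k$ on $I(\varepsilon_k)$, so Lemma 4 applies with $w\ge w_k$.
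- Lemma 5 applies with $I=I(\varepsilon_k)\supseteq I(\varepsilon_{k+1})$, and $\{f>a_k-3\varepsilon_k\}\subseteq L(2\delta_k)$.

Hence $\mathcal G_{k+1}$ fails with conditional probability at most $3e^{-w_kB_k/8}+C/B_k$.

Now suppose that $w_k<v$. Since $2^{-k}+\sum_{j<k}2^{j-k}=1$, either $1>4^k|I(\varepsilon_k)|/v$, or $|L(2\delta_j)|>4^{k-j}|I(\varepsilon_k)|/(64v)$ for some $j<k$. Apply Lemma 1(b), with $u=1$ and $\gamma=2D+\varepsilon_k$, to the first event, and Lemma 1(a) to the others. This gives
$$\mathbb P[w_k<v]\le Cv\Big(\chi_k+\sum_{j<k}(4/9)^{k-j}\Big)\le C\chi_kv.$$
Integrating yields $\mathbb E[e^{-w_kB_k/8}]\le C\chi_k/B_k$, which proves (3).

**The reported point.** Let $\Xi=(M-a_K-\delta_K)_+$. The brackets are nested, so
$$M-a_k\le\Xi+\delta_k\quad\text{for all }k\le K.\tag{4}$$
Moreover, $\Xi=0$ on $\mathcal G_K$, and $\Xi\le\delta_k$ on $\mathcal G_k$.

To handle $\mathcal G_0^c$, let $\Upsilon=(\max_{t\le G+1}|z_t|-\rho)_+$. Then $\mathbb P[\Upsilon>0]\le2/T$ and $\mathbb E[\Upsilon]\le\sigma/T$. After Step 1,
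$$a_0\le f(\hat x)+\Upsilon,\qquad a_0+\delta_0\ge M_G+\delta_0/2-\Upsilon.$$
Lemma 2 therefore gives
$$\mathbb P[\mathcal G_0^c]\le\frac2T+\frac{CD^2}{G\delta_0^2},\qquad\mathbb E[(M-a_0-\delta_0)_+]\le\frac{CD^2}G+\frac\sigma T.$$
We always have $\Xi\le(M-a_0-\delta_0)_++\delta_0$. Also, by Lemma 4, the final $\hat x$ satisfies $\mathbb E[(a_K-f(\hat x))_+]\le\mathbb E[\Upsilon]+2\sum_k\varepsilon_k/\beta_k$. Combining these estimates with (3), (4) and $\delta_0\ge\max(1,\sigma)$, we obtain
$$\mathbb E[\Xi]+\mathbb E[M-f(\hat x)]\le C\mathcal E,\qquad\mathcal E:=\delta_K+\frac{D^2}G+\frac{\delta_0}T+\sum_{k<K}\frac{\chi_k\delta_k}{\beta_k}.\tag{5}$$

**Simple regret.** We have $m_k\delta_k\le\delta_k+C\sigma^2/\delta_k$. Use the first square root in (2) for the first term and the second square root for the second. Since $\delta_K\ge\frac34\sigma/\sqrt T$,
$$\sum_k\frac{\delta_k}{\beta_k}\le\frac CT\Big(\delta_0+\frac{\sigma^2}{\delta_K}\Big)\le C\Big(\frac1T+\frac\sigma{\sqrt T}\Big).$$
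Also $\delta_k/\beta_k\le C\delta_0(4/3)^{3k/2}/T$, and $\frac49(\frac43)^{3/2}<1$. Thus the terms involving $\chi_k-1$ contribute at most $CD^2/T$. Substituting in (5) proves the bound on $\mathbb E[r_T]$.

**Cumulative regret.** Bound the regret of each grid query, and of the first query of each test, by $\operatorname{osc}$. By (4), any other query in epoch $k$ has regret at most $\Xi+2\delta_k+\mu\mathbf 1\{\mu\ge\varepsilon_k\}$. By Lemma 3(b), the last term contributes at most $10m_k\varepsilon_k$ per test in expectation. The term $\Xi$ is counted at most $T$ times. Including Step 3, we get
$$\mathbb E[R_T]\le C\Big(GD+\sum_k\beta_k(D+m_k\delta_k)+T\mathcal E\Big).\tag{6}$$
The choice (1) gives
$$T\delta_k/\beta_k=\beta_k(1+m_k\delta_k)\le C\sqrt T\big(\sqrt{\delta_k}+\delta_k+\sigma\big).$$
These terms sum to at most $C\sqrt T(\delta_0+\sigma K)$. With weights $\chi_k-1$, they sum to at most $CD^2\sqrt T$. Finally, $D\sum_k\beta_k\le CD\sqrt{T\delta_0}\le C\sqrt T(D^2+\delta_0)$. Substituting in (6) completes the proof. ∎

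## IV. Lower Bounds

For $k\ge0$, let $P_k^+$ and $P_k^-$ be independent Poisson processes of rate $2^k$, and set
$$f=\sum_{k\ge0}2^{-k}(P_k^+-P_k^-).\tag{7}$$
This is a centered Lévy process with $\mathbb E[f(1)^2]=4$, so $D\le8$ by Doob's inequality.

**Theorem 2.** *Let $\sigma^2\le T$. For the process (7), every algorithm has*
$$\mathbb E[R_T]\ge c\sqrt T\Big(\sigma\log\frac T{\sigma^2}+1\Big),\qquad\mathbb E[r_T]\ge c\Big(\frac\sigma{\sqrt T}+\frac1T\Big),$$
*where the logarithmic term is zero if $\sigma=0$.*

Theorems 1 and 2 thus match up to constants whenever $\sigma^2\le T^{1-\alpha}$ for a fixed $\alpha>0$.

### A. Reduction to Binary Hypothesis Testing

Call $\Delta$ *dyadic* if $\Delta=2^{-k}$ for some $k\ge0$. We compare a path $f$ with the spiked path
$$f_{u,v}=f+\Delta\mathbf 1_{[u,v)}.$$
In this section, put $m=\max(1,\sigma^2/\Delta^2)$.

Suppose that the algorithm, run on the fixed function $f$, makes $\nu$ queries in $[u,v)$ on average. Its runs on $f$ and $f_{u,v}$ can be coupled to agree until the first such query. Their relative entropy is $\nu\Delta^2/(2\sigma^2)$. By the coupling and Pinsker's inequality, their total variation distance satisfies
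$$\mathrm{TV}\le\min\Big(\nu,\frac{\Delta\sqrt\nu}{2\sigma}\Big)\le\frac14\qquad\text{whenever }\nu\le m/4.\tag{8}$$

If $[u,v)\subseteq L(\Delta/3)$, then the gap $\sup f_{u,v}-f_{u,v}$ is at most $\Delta/3$ on $[u,v)$ and at least $2\Delta/3$ elsewhere. Missing the spike is therefore costly.

### B. Auxiliary Lemmas

The first lemma shows that spiked paths carry enough weight under (7).

**Lemma 6.** *For dyadic $\Delta$ and every measurable functional $\Phi\ge0$,*
$$\mathbb E[\Phi(f)]\ge\Delta^{-2}\,\mathbb E\iint_{0<u<v<1}\mathbf 1\{[u,v)\subseteq L(\Delta/3)\}\,\Phi(f_{u,v})\,du\,dv.$$

*Proof.* By the Mecke formula (Lemma A.1), the right side equals $\mathbb E[\Phi(f)W]$. Here $W$ counts the pairs consisting of a jump $+\Delta$ at $u$ and a jump $-\Delta$ at $v>u$ such that the inclusion holds after both jumps are removed. For any such pair, the gap bounds above give $[u,v)=\{f>M-\Delta/2\}$. Hence $W\le1$. ∎

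A *ledge* is an interval on which $\Delta/8\le M-f\le\Delta/3$. Querying a ledge incurs regret, yet a spike on it would contain the maximum.

**Lemma 7.** *There is $c_0>0$ such that, for every dyadic $\Delta$, a ledge of length $c_0\Delta$ exists with probability at least $c$.*

*Proof.* On $[0,\Delta/64]$, a jump larger than $\Delta$ in absolute value occurs with probability at most $1/32$. The remaining jumps have total variance $\Delta^2/16$. Kolmogorov's inequality then gives $\mathbb P[\operatorname{osc}_{[0,\Delta/64]}\le\Delta]\ge1/2$. By Lemma 1(b), for small $c_0$, the plateau $I(\Delta/32)$ contains an interval of length $2c_0\Delta$ with probability at least $1/2$.

Add a spike of height $\Delta/4$ anywhere in the left half of that interval. The gap on the right half then lies in $[7\Delta/32,9\Delta/32]$, so the right half is a ledge. Lemma 6, applied at height $\Delta/4$, shows that a ledge exists with probability at least $16\Delta^{-2}\cdot\frac12\cdot\frac12(c_0\Delta)^2=4c_0^2$. ∎

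### C. Completion of the Proof of Theorem 2

Fix a dyadic $\Delta\ge\sigma/\sqrt T$, so that $m\le T$.

**Cumulative regret.** Let $N_\Delta(f)$ be the expected number of queries with gap at least $\Delta/8$ when the algorithm runs on the fixed function $f$. Suppose that $f$ has a ledge of length $c_0\Delta$, and cut the ledge into $n=\lceil\sqrt{T/m}\rceil$ equal pieces.

If $N_\Delta(f)\le nm/8$, then at least half of the pieces receive at most $m/4$ queries on average. Place $[u,v)$ inside such a piece. By (8), the run on $f_{u,v}$ makes at most $m/4+T/4\le T/2$ queries in that piece on average. Thus $N_\Delta(f_{u,v})\ge T/2$, and
$$\Delta^{-2}\iint\mathbf 1\{[u,v)\subseteq L(\Delta/3)\}N_\Delta(f_{u,v})\,du\,dv\ge\Delta^{-2}\cdot\frac n2\cdot\frac12\Big(\frac{c_0\Delta}n\Big)^2\cdot\frac T2=\frac{c_0^2T}{8n}.$$
Every path with such a ledge satisfies either this inequality or $N_\Delta(f)>nm/8$. Lemmas 6 and 7 therefore give
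$$\mathbb E[N_\Delta(f)]\ge c\min(nm,T/n)\ge c\sqrt{Tm}.$$

For any gap $g$, the dyadic numbers $\Delta\le8g$ sum to at most $16g$. We can therefore add the contributions of all heights:
$$16\,\mathbb E[R_T]\ge\sum_\Delta\Delta\,\mathbb E[N_\Delta(f)]\ge c\sqrt T\sum_{\text{dyadic }\Delta\ge\sigma/\sqrt T}\max(\Delta,\sigma).$$
The sum includes $\Delta=1$ and has at least $\frac12\log_2(T/\sigma^2)$ terms. This proves the first bound.

**Simple regret.** Cut the ledge instead into $n=\lceil16T/m\rceil\ge16$ pieces. At least half of them both receive at most $4T/n\le m/4$ queries on average and contain $x^{(T)}$ with probability at most $4/n\le1/4$. By (8), a spike in such a piece leads to expected simple regret at least $\Delta/3$. Lemmas 6 and 7 now give
$$\mathbb E[r_T]\ge c\Delta/n\ge c\Delta m/T.$$
Taking $\Delta=1$ gives $c/T$. For $\sigma>0$, the smallest dyadic $\Delta\ge\sigma/\sqrt T$ gives $c\sigma/\sqrt T$. ∎

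## V. Higher Dimensions

A *Lévy sheet* on $[0,1)^d$ is a field $f(x)=\Lambda(\prod_i[0,x_i])$. Here the random measure $\Lambda$ takes independent values on disjoint sets, and
$$\log\mathbb E[e^{i\theta\Lambda(R)}]=|R|\Big(ib\theta-\frac{a\theta^2}2+\int\big(e^{i\theta u}-1-i\theta u\mathbf 1_{|u|\le1}\big)\Pi(du)\Big).$$
We use the right-continuous version given by the Lévy–Itô decomposition [17]. The Brownian sheet is the case $b=0$, $a=1$, $\Pi=0$. The sheet is integrable exactly when
$$\Gamma:=1+|b|+a+\int\min(|u|,u^2)\,\Pi(du)<\infty.$$

In this section and in Sections VII-B and VII-C, constants may depend on $d$ and $\Gamma$. The notation $\tilde O$ also hides a power of $\log T$ that depends only on $d$.

**Theorem 3.** *Algorithm 2 takes as input only $d$, $T$ and $\sigma$. For every integrable Lévy sheet, it achieves*
$$\mathbb E[R_T]=\tilde O\big((1+\sigma)\sqrt T\big).$$
*Reporting a uniformly chosen query gives $\mathbb E[r_T]=\tilde O((1+\sigma)/\sqrt T)$.*

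The power of $T$ is optimal over this class. The two deterministic sheets $\pm\frac\sigma{2\sqrt T}\prod_ix_i$ generate observations at total variation distance at most $1/2$, and their gaps sum to $\sigma/(2\sqrt T)$ everywhere. One of them therefore forces regret at least $\sigma\sqrt T/8$.

### A. Description of the Algorithm

A sheet varies more slowly near the coordinate hyperplanes. We therefore keep a separate active set in each of the $\tilde O(1)$ *blocks*
$$Q=\prod_i[2^{-j_i},2^{1-j_i}),\qquad1\le j_i\le\lceil\log_2T\rceil.$$
Within a block, coordinates and volumes are measured after rescaling it to $[1,2)^d$. This multiplies $(b,a,\Pi)$ by $\prod_i2^{-j_i}\le1$.

For $0\le k\le K:=\lfloor\log_2\sqrt T\rfloor$ and $j\ge1$, now set
$$\varepsilon_k=(1+\sigma)2^{-k},\qquad B_k=2^{-k}\sqrt T,\qquad\rho_j=\sigma\sqrt{6\ln(T)/j}.$$
The constant $C_d$ below is that of Lemma A.4. Step 2 is successive elimination [18].

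> **Algorithm 2.** Start with $A_Q=Q$ for every block. For $k=0,\dots,K$:
>
> 1. Draw $\lceil C_dB_k\ln T\rceil$ uniform points from each $A_Q$. Pool them, together with the current $\hat x$ if $k\ge1$.
> 2. In round $j=1,2,\dots$, query each remaining point once. Discard the points whose empirical mean is more than $\varepsilon_k+2\rho_j$ below the largest. Stop after the first round with $\rho_j\le\varepsilon_k/4$, and let $\hat x$ be any survivor.
> 3. For each block with a newly drawn survivor, replace $A_Q$ by the set of $x\in A_Q$ such that $\prod_i|x_i-s_i|\le|A_Q|/B_k$ for some newly drawn survivor $s\in Q$.
>
> After the last epoch, spend the remaining queries at $\hat x$.

As before, only the first $T$ queries are counted.

### B. Auxiliary Lemmas

For $r>0$, write $f=Y_r+Z_r$. Here $Y_r$ collects the jumps of absolute size greater than $r$, and $Z_r$ is the independent remainder. Let $b_r$ be the mean of $Z_r$ per unit volume. Pruitt's function [19] is
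$$h(r)=q(r)+|b_r|/r,\qquad q(r)=r^{-2}\Big(a+\int\min(u^2,r^2)\,\Pi(du)\Big).$$
For $r\le r'$ we have $|b_r-b_{r'}|\le\min(r'q(r),\,r'^2q(r')/r)$. It follows that
$$h(r')\le2h(r),\qquad h(r)\le2(r'/r)^2h(r').\tag{9}$$

Fix a rescaled block. Let $L(\varepsilon)$ be its near-optimal set relative to its own supremum, and put
$$\omega(\varepsilon)=(1+h(\varepsilon))^{-d}.$$
By (9), $\omega(\varepsilon)\ge c$ for $\varepsilon\ge1$, and $\omega(\varepsilon)\ge cT^{-2d}$ for $\varepsilon\ge1/T$. The following two lemmas, proved in Section VII, replace Lemma 1. All boxes are axis-parallel.

**Lemma 8.** *For $\varepsilon\ge1/T$, we have $|L(6\varepsilon)|=\tilde O(\omega(\varepsilon))$ with probability $1-O(T^{-3d})$. In particular, $\mathbb E|L(6\varepsilon)|=\tilde O(\omega(\varepsilon))$.*

**Lemma 9.** *Let $\varepsilon,w\ge1/T$. With probability $1-\tilde O(w)$, every point of $L(\varepsilon/2)$ lies in a box of volume at least $w\,\omega(\varepsilon)$ that is contained in $L(\varepsilon)$.*

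### C. Completion of the Proof of Theorem 3

Let $M'$ be the supremum over all blocks. Apply Lemma A.3 to the centered part of $Z_1$, and take first moments for its drift and for $Y_1$. This gives $\mathbb E[\operatorname{osc}]=O(1)$ and
$$\mathbb E[M-M']\le2\,\mathbb E\Big[\sup_{\min_ix_i\le1/T}|f(x)|\Big]=O(T^{-1/2}).$$
It therefore suffices to bound the regret relative to $M'$.

**Regret within an epoch.** Let $M_k$ be the largest value of $f$ in the pool of epoch $k$. That epoch has $\tilde O(B_k)$ points and $\tilde O(4^k)$ rounds. Given $f$, all empirical means in all epochs are within $\rho_j$ of their true values, except with probability $\tilde O(T^{-2})$. The exceptional event contributes $\tilde O(1/T)$ to the regret, and we exclude it from now on.

Points within $\varepsilon_k$ of $M_k$ are never discarded. Points surviving round $j$ are within $\varepsilon_k+4\rho_j$ of $M_k$, so final survivors are within $2\varepsilon_k$. The regret of the epoch relative to $M_k$ is therefore
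$$\tilde O\big(B_k(\operatorname{osc}+\sigma2^k)\big)=\tilde O\big(\sqrt T(\operatorname{osc}+\sigma)\big).$$
Since $\hat x$ is carried forward, all later pool maxima and the final $f(\hat x)$ are at least $M_k-4\varepsilon_k$.

**Retaining the maximum.** Consider a block whose supremum is $M'$. A union bound over blocks lets us apply Lemmas 8 and 9 to it. Let $A_k$ be its active set at the start of epoch $k$. For a sufficiently large $\kappa=\tilde O(1)$, consider the property
$$L(\varepsilon_k)\subseteq A_k,\qquad|A_k|\le\kappa\,\omega(\varepsilon_k).\tag{10}$$
It holds for $k=0$. Say that epoch $k$ *succeeds* if $M_k\ge M'-\varepsilon_k$ and (10) holds for $k+1$. We show that the first failure occurs in epoch $k$ with probability $\tilde O(1/B_k)$.

Assume (10), put $v=|A_k|/B_k$, and apply Lemma 9 with $w=\kappa/B_k$. Outside an event of probability $\tilde O(1/B_k)$, every $x\in L(\varepsilon_{k+1})$ lies in a box inside $L(\varepsilon_k)$ of volume at least $w\,\omega(\varepsilon_k)\ge v$. Shrink this box about $x$ to volume $v$. By Lemma A.4, with probability at least $1-1/T$, every such box contains a newly drawn point. That point survives, so $x\in A_{k+1}$ and $M_k\ge M'-\varepsilon_k$.

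All survivors in the block now lie in $L(3\varepsilon_k)$, which has measure at least $v$. By Chernoff's bound, they number $O(|L(3\varepsilon_k)|\log(T)/v)$, except with probability $1/T$. Each retains a set of volume at most $2^dv(1+\ln(1/v))^{d-1}$. This is $\tilde O(v)$, because $v\ge w\,\omega(\varepsilon_k)/B_k\ge cT^{-2d-1}$. Lemma 8 now gives
$$|A_{k+1}|=\tilde O(|L(6\varepsilon_{k+1})|)=\tilde O(\omega(\varepsilon_{k+1})).$$
The hidden factor does not depend on $\kappa\ge1$, so we may choose $\kappa$ to exceed it. This proves the claim.

**Summing the losses.** Before the first failure, the difference $M'-M_k$ costs $\tilde O(B_k4^k\varepsilon_k)$ in epoch $k$. If no epoch fails, the final queries cost at most $3T\varepsilon_K$. A first failure in epoch $k\ge1$ costs at most $10T\varepsilon_k$ and has probability $\tilde O(1/B_k)$. Each of these contributions is $\tilde O((1+\sigma)\sqrt T)$ in expectation.

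A failure in epoch $0$ costs at most $T(M'-M_0+4\varepsilon_0)$. Let $u_1,\dots,u_n$ be the jump sizes of $Y_1$. The coordinate hyperplanes through these jumps cut each block into at most $(n+1)^d$ boxes, on each of which $Y_1$ is constant. Hence
$$M'-M_0\le2\sup|Z_1|+2\sum_j|u_j|\cdot\mathbf 1\{\text{some such box contains no point of the first pool}\}.$$
Given $n$ and the sizes, Lemmas A.4 and A.5 bound the probability of the indicated event by $\tilde O((n+1)^{2d}/\sqrt T)$. Lemma A.1 gives $\mathbb E[(n+1)^{2d}\sum_j|u_j|]=O(1)$. Finally, $\sup|Z_1|$ has an exponential tail by (A1), so its integral over an event of probability $\tilde O(T^{-1/2})$ is $\tilde O(T^{-1/2})$. A failure in epoch $0$ thus also contributes $\tilde O((1+\sigma)\sqrt T)$. ∎

## VI. Conclusion

Stationary independent increments suffice for square-root regret, up to logarithms, in every dimension. In one dimension, we have determined the exact minimax orders of both regrets. The lower bound uses cancelling jumps at many heights, so it does not show that the factor $\log T$ is needed for BM itself. For $d\ge2$, we have neither determined the optimal power of $\log T$ nor studied the computational cost of Algorithm 2.

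## VII. Proofs of Auxiliary Lemmas

### A. Proof of Lemma 1 (Comparing the Near-Optimal Set with the Plateau)

We first consider a random walk $S$ with $S_0=0$ and i.i.d. atomless steps. Write $\overline S_m$ and $\underline S_m$ for its running maximum and minimum. For a finite path, let $N$ be the number of indices within $\gamma$ of its maximum. Let $J$ be the number of indices in the longest run around its maximizer that stays within $\varepsilon$ of the maximum.

**Step 1: Factorization.** Fix $n\ge2$ and put $z=1-1/n$, so that $z^m\ge1/e$ for $m<n$. Define
$$u_i(\alpha)=\mathbb P[S_1,\dots,S_i>0,\ S_i\le\alpha],\qquad U(\alpha)=\sum_{i\ge0}z^iu_i(\alpha).$$
Define $v_i$ and $V$ in the same way for $-S$. Splitting a path at its maximum and reversing the steps of the first part gives, for $\alpha,\beta\in[0,\infty]$,
$$\mathbb P[\overline S_m\le\alpha,\ \overline S_m-S_m\le\beta]=\sum_{i+j=m}u_i(\alpha)v_j(\beta).\tag{11}$$
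In particular, the convolution $u(\infty)*v(\infty)$ is identically one.

Let $\zeta$ be an independent time with $\mathbb P[\zeta=m]=z^m/n$. By step reversal, $U(\alpha)$ is the expected number of record times up to $\zeta$, including time $0$, whose height is at most $\alpha$. It is thus a renewal function, and is subadditive. The same holds for $V$. Put $\ell=UV$. Then
$$\ell(\gamma)\le4(\gamma/\varepsilon)^2\ell(\varepsilon),\qquad\mathbb P[\overline S_\zeta\le\alpha]=U(\alpha)/U(\infty),\tag{12}$$
where the second statement follows from (11).

Consider a path with a fixed number $m<n$ of steps, and cut it at two indices $k\le k'$ that are both within $\gamma$ of the maximum. The maximum of each of the three independent pieces is within $\gamma$ of each adjacent cut. By (11), the expected number of such pairs is at most the $m$-th term of
$$\big(u(\infty)*v(\gamma)\big)*\big(u(\gamma)*v(\gamma)\big)*\big(u(\gamma)*v(\infty)\big).$$
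Since $u(\infty)*v(\infty)=1$, this term is at most $z^{-m}\ell(\gamma)^2$. Hence
$$\mathbb E[N^2]\le2e\,\ell(\gamma)^2\quad\text{for every fixed }m<n.\tag{13}$$

**Step 2: Short plateaus are rare.** Now stop the walk at $\zeta$, and let $\kappa$ be its maximizer. Let $g_j^\pm=S_\kappa-S_{\kappa\pm j}$ be the two finite sequences of gaps. The splitting used for (11) shows that they are independent. On paths with $i$ steps, the law of $g^-$ is
$$z^i\,\mathbb P[(S_0,\dots,S_i)\in\cdot\,,\ S_1,\dots,S_i>0]\,/\,U(\infty).\tag{14}$$
The law of $g^+$ is the same with $-S$ and $V$ in place of $S$ and $U$.

Let $\tau^\pm$ be the first $j\ge1$ at which $g_j^\pm$ exceeds $\varepsilon$ or is undefined. Then $J=\tau^-+\tau^+-1$. For integer $t\ge1$, put $U_t=\sum_{i<t}z^iu_i(\infty)$. We claim that
$$\mathbb P[\tau^-\le t]\le6U_t/U(\varepsilon).\tag{15}$$

Cut the walk at its record times. This produces i.i.d. excursions, observed up to the first one that is interrupted by $\zeta$. Extend the sequence by independent copies. Let $\lambda_i$ be the duration of excursion $i$, let $H_i$ be its gain in height, and let $\eta_i$ be its greatest depth below its starting level. Set $\lambda_i=H_i=\infty$ for an interrupted excursion.

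Reversing the order of the excursions before the first interrupted one preserves their law. We may therefore number them backwards from $\kappa$. The gaps within excursion $i$ are then at most $H_1+\dots+H_i+\eta_i$.

Let $\alpha=\varepsilon/2$ and $\phi_i=\min(1,H_i/\alpha)+\mathbf 1\{\eta_i>\alpha\}$. The stopping time $\nu=\min\{i:\lambda_1+\dots+\lambda_i\ge t\}$ has mean $U_t$. If $\tau^-\le t$, then $\sum_{i\le\nu}\phi_i\ge1$. Wald's identity gives $\mathbb P[\tau^-\le t]\le U_t\,\mathbb E[\phi_1]$. We bound the two parts of $\mathbb E[\phi_1]$ in turn.

- The first index at which $H_1+\dots+H_i>\alpha$ has mean $U(\alpha)$. Up to that index, the terms $\min(1,H_i/\alpha)$ sum to at most $2$. By Wald's identity, $\mathbb E[\min(1,H_1/\alpha)]\le2/U(\alpha)$.
- By (12), an excursion is interrupted with probability $1/U(\infty)$. Once its depth exceeds $\alpha$, it is interrupted with conditional probability at least $U(\alpha)/U(\infty)$, by the Markov property and the memorylessness of $\zeta$. Hence $\mathbb P[\eta_1>\alpha]\le1/U(\alpha)$.

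Since $U(\varepsilon)\le2U(\alpha)$, this proves (15). The analogous bound holds for $\tau^+$. Moreover, $U_tV_t\le2t$ because $u(\infty)*v(\infty)=1$. By independence, for the walk stopped at $\zeta$,
$$\mathbb P[J\le t]\le72\,t/\ell(\varepsilon)\qquad\text{for all real }t>0.\tag{16}$$

**Step 3: There are few returns after the plateau.** For $w\ge0$, identity (11) applied to $-S$ gives
$$\psi(w):=\sum_iz^i\,\mathbb P[w+\underline S_i\ge0]=V(w)U(\infty).$$
By (14), $g^-$ is a killed Markov chain. Started at $w$, its expected number of visits to $[0,\gamma]$ is
$$\begin{aligned}&\frac1{\psi(w)}\sum_iz^i\,\mathbb E\big[\psi(w+S_i);\ w+\underline S_i\ge0,\ w+S_i\le\gamma\big]\\&\qquad\le\frac{V(\gamma)}{V(w)}\sum_iz^i\,\mathbb P[-\underline S_i\le w,\ S_i-\underline S_i\le\gamma]=\ell(\gamma).\end{aligned}$$
The last equality is again (11) for $-S$. This bound is uniform in $w$, so the Markov property bounds the second moment of the number of visits by $2\ell(\gamma)^2$. Applying this at $\tau^-$, and similarly at $\tau^+$, gives
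$$\mathbb E[(N-J)^2\mid J]\le8\,\ell(\gamma)^2.\tag{17}$$

**Step 4: A fixed horizon.** Split the path $S_0,\dots,S_{n-1}$ at an independent uniform index. Let $N_i$ and $J_i$, for $i=1,2$, be the counts for the two pieces, each relative to its own maximum. Given the index, the increments of the two pieces are independent. Each piece has a number of steps that is uniform on $\{0,\dots,n-1\}$. Its law is therefore at most $e$ times the law of the walk stopped at $\zeta$.

If piece $i$ contains the overall maximizer, then $J\ge J_i$ and $N\le N_1+N_2$. For $s\ge2$, the event $N>sJ$ thus implies
$$N_i-J_i>sJ_i/4\quad\text{or}\quad N_{3-i}>sJ_i/4\qquad\text{for some }i.$$
Apply Markov's inequality with (17) to the first event and with (13) to the second. Write $J_\zeta$ for the run length of the walk stopped at $\zeta$, and put $p=\ell(\gamma)/s$. Then (16) and (12) give
$$\mathbb P[N>sJ]\le C\,\mathbb E\Big[\min\Big(1,\frac{p^2}{J_\zeta^2}\Big)\Big]\le C\int_0^1\frac{72\,p}{\ell(\varepsilon)\sqrt y}\,dy\le\frac{C(\gamma/\varepsilon)^2}s.\tag{18}$$
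The final bound is trivial for $s<2$.

The same splitting gives $\mathbb P[J\le t]\le Ct/\ell(\varepsilon)$. For $m<n$, identity (11) gives $\ell(\gamma)\ge e^{-1}(m+1)\mathbb P[\overline S_m-\underline S_m\le\gamma]$. Consequently,
$$\mathbb P[J\le t]\le\frac{C(\gamma/\varepsilon)^2\,t}{m+1}\qquad\text{if }\ \mathbb P[\overline S_m-\underline S_m\le\gamma]\ge\tfrac12.\tag{19}$$

**Step 5: The limit.** For $\vartheta>0$, take $S_k=f(k/n)-\vartheta k/n+\sum_{i\le k}\xi_i$, where the $\xi_i$ are independent and uniform on $[0,n^{-2}]$. These steps are atomless. Let $\kappa$ be the maximizer over $k<n$.

Almost surely, $f$ is continuous at $1$. As $n\to\infty$, every limit point of $\kappa/n$ then maximizes $f^*(x)-\vartheta x$. Such maximizers lie in $[0,x^*]$ and satisfy $f^*\ge M-\vartheta$. By upper semicontinuity, they converge to $x^*$ as $\vartheta\to0$. By bounded convergence, we can choose deterministic sequences $\vartheta\to0$ and $n\to\infty$ along which $\kappa/n\to x^*$ almost surely.

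Define $N$ at level $2\gamma$ and $J$ at level $\varepsilon/2$. Along these sequences,
$$\liminf N/n\ge|L(\gamma)|,\qquad\limsup J/n\le|I(\varepsilon)|.$$
The first inequality holds because $f$ is continuous almost everywhere. For the second, every point with $f<M-\varepsilon$ starts an interval on which $f<M-\varepsilon$, and the grid eventually meets that interval.

Fatou's lemma now turns (18) into part (a). It turns (19), with $m=\lceil nu\rceil-1$ and $t=nu/s$, into part (b). ∎

### B. Proof of Lemma 8 (Volume of the Near-Optimal Set of a Sheet)

Put $\gamma=6\varepsilon$, $\lambda=\lceil C\ln T\rceil$ and $n=\lfloor h(\varepsilon)/C\rfloor$, with $C$ large. If $n\le2\lambda$, then $1=\tilde O(\omega(\varepsilon))$ and there is nothing to prove.

Otherwise, cut the block into $n$ equal slabs along the first coordinate, and write $x=(x_1,x')$. Each slab carries an increment field, namely $f$ minus its value on the slab's left face at the same $x'$. These fields are i.i.d. and independent of $f(1,\cdot)$. Rebuilding $f$ after any permutation of the slabs therefore preserves its law.

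A *move* cyclically shifts a set of at most $\lambda+1$ consecutive slabs by one position, in either direction. We call these positions its *support*. A move leaves $f$ unchanged outside its support. Any given position belongs to the supports of at most $4\lambda^2$ moves. A move is *improving* if it strictly increases the supremum over the block.

**Few slabs take part in improving moves.** Fix the increment fields. We count the pairs consisting of an ordering of the slabs and a set of $\lambda$ improving moves for that ordering with disjoint supports.

Given such a pair, apply all its moves. The pair can be recovered from the resulting ordering as follows. As long as some of the moves remain applied, the first slab carrying the supremum lies in the support of one of them. Specify that move, out of at most $4\lambda^2$ options, and undo it. There are consequently at most $n!\,(4\lambda^2)^\lambda$ pairs.

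An ordering with $12\lambda^3$ disjoint improving moves contributes at least $\binom{12\lambda^3}\lambda\ge(12\lambda^2)^\lambda$ pairs. Such orderings thus have probability at most $3^{-\lambda}$. In any other ordering, take a maximal disjoint family of improving moves. Every improving move meets a member of this family. The supports of all improving moves therefore cover at most $12\lambda^3(3\lambda+1)\le48\lambda^4$ slabs.

**Most near-optimal points give an improving move.** Fix $x$ in slab $j$, with $\lambda<j\le n-\lambda$. Let $\xi_i(x')$ be the total increment across slab $i$ at $x'$. These variables are i.i.d., and each is the $\Lambda$-measure of a set of volume at least $1/n\ge C/h(\varepsilon)$. By (9) and Lemma A.2, $\mathbb P[|\xi_i(x')|>\gamma]\ge1/18$.

Call $x$ *stuck* if none of the $\lambda$ preceding slabs has $\xi_i(x')<-\gamma$ and none of the $\lambda$ following slabs has $\xi_i(x')>\gamma$. This has probability at most $(35/36)^\lambda$. By Fubini's theorem and Markov's inequality, the stuck points have volume at most $T^{-3d}$, except with probability $T^{-3d}$.

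Suppose that $x\in L(\gamma)$ is not stuck. We can then move a preceding slab with $\xi_i(x')<-\gamma$ to just after slab $j$, or a following slab with $\xi_i(x')>\gamma$ to just before it. This raises the value at the translated copy of $x$ by more than $\gamma$. The move is therefore improving, and its support contains position $j$.

Apply the argument to each coordinate. With probability $1-O(T^{-3d})$,
$$|L(\gamma)|\le\Big(\frac{48\lambda^4+2\lambda}n\Big)^d+dT^{-3d}=\tilde O(\omega(\varepsilon)).\qquad∎$$

### C. Proof of Lemma 9 (Near-Optimal Points Lie in Large Boxes)

We may assume that $w\le1$. Put
$$\lambda=\lceil C\ln T\rceil,\qquad r=\frac\varepsilon{32d\lambda},\qquad n=\lceil2^d(1+h(r))\rceil.$$
By (9), $1\le n^d\omega(\varepsilon)=\tilde O(1)$ and $n=\tilde O(T^2)$. Cut each side of the block into $n$ equal intervals, producing a grid of cubes.

The product of one such interval with $[0,2)^{d-1}$ is a slab whose volume times $h(r)$ is at most $1$. By the Poisson tail bound and (A1), the following hold together with probability at least $1-1/T$:

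- Each of these $dn$ slabs contains at most $\lambda$ jumps of $Y_r$.
- On each grid cube, $Z_r$ oscillates by at most $2d(\lambda+1)r\le\varepsilon/8$.

Cut the cubes further along the coordinate hyperplanes through all jumps of $Y_r$. Call the resulting half-open boxes *rooms*. The field $Y_r$ is constant on each room.

Let $\mathcal F$ be generated by $Z_r$, by the number and sizes of the jumps of $Y_r$, by the slabs containing each jump, and by the order of the jumps along each axis. The event above belongs to $\mathcal F$, and we work on it.

Given $\mathcal F$, the jump coordinates in the different grid intervals and axes are independent collections of uniform order statistics. Label each room by its rank along each axis. Its sides are then independent uniform spacings. By Lemma A.5, each room satisfies
$$\mathbb E[\text{volume}\mid\mathcal F]\ge(n(\lambda+1))^{-d},\qquad\mathbb P[\text{volume}<w\,\omega(\varepsilon)\mid\mathcal F]=\tilde O(w).\tag{20}$$

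The *score* of a room is the value of $Y_r$ on it, plus the value of $Z_r$ at the lower corner of its grid cube. Scores are $\mathcal F$-measurable, and each is within $\varepsilon/8$ of every value of $f$ on its room. Call a room *high* if its score is within $3\varepsilon/4$ of the largest score. The high rooms cover $L(\varepsilon/2)$ and are contained in $L(\varepsilon)$.

By the first part of (20) and Lemma 8, the expected number of high rooms on our event is at most
$$(n(\lambda+1))^d\,\mathbb E|L(\varepsilon)|=\tilde O(1).$$
A union bound conditional on $\mathcal F$, using the second part of (20), shows that some high room has volume below $w\,\omega(\varepsilon)$ with probability $\tilde O(w)$. ∎

## Appendix: Results Concerning Lévy Processes and Random Points

**Lemma A.1** (Mecke formula [20]). *Let $\mathcal P$ be a Poisson point process with $\sigma$-finite intensity $\pi$, and let $F\ge0$ be measurable. Then*
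$$\mathbb E\sum_{\substack{p_1,\dots,p_k\in\mathcal P\\\text{distinct}}}F(\mathcal P,p_1,\dots,p_k)=\int\mathbb E\big[F(\mathcal P\cup\{p_1,\dots,p_k\},p_1,\dots,p_k)\big]\,d\pi^{\otimes k}.$$

**Lemma A.2** (Pruitt [19]; Montgomery-Smith [21]). *A real Lévy process $X$ with Pruitt function $h$ satisfies, for $r,t>0$,*
$$\mathbb P\Big[\sup_{s\le t}|X_s|\le r\Big]\le\frac C{t\,h(r)},\qquad\mathbb P\Big[\sup_{s\le t}|X_s|>30r\Big]\le9\,\mathbb P[|X_t|>r].$$

**Lemma A.3** (Cairoli; see [22]). *If $W$ is a nonnegative right-continuous $d$-parameter orthosubmartingale on a box with upper corner $t$, then $\mathbb E[\sup W^2]\le4^d\,\mathbb E[W(t)^2]$.*

We use the following consequence. For $x$ in a box $R$, let $Z_r^R(x)$ be the increment of $Z_r$ over the part of $R$ below $x$. Its mean is at most $r|R|h(r)$ in absolute value. Its centered version $\bar Z$ satisfies $\log\mathbb E[e^{\pm\bar Z/r}]\le|R|h(r)$, because $e^y-1-y\le y^2$ for $|y|\le1$. Applying Lemma A.3 to $e^{\pm\bar Z/(2r)}$ gives
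$$\mathbb P\Big[\sup_R|Z_r^R|>(\lambda+|R|h(r))\,r\Big]\le2\cdot4^d\,e^{|R|h(r)-\lambda}.\tag{A1}$$

**Lemma A.4** (ε-net theorem for boxes [23]). *There is a constant $C_d$ such that the following holds for $1\le B\le T$ and any probability measure on $\mathbb R^d$. With probability at least $1-1/T$, a sample of $\lceil C_dB\ln T\rceil$ independent points meets every box of measure at least $1/B$.*

**Lemma A.5.** *Suppose that a box has $d$ independent side lengths, each of which is a specified spacing of at most $\lambda\ge1$ uniform points in a unit interval. Its mean volume is at least $(\lambda+1)^{-d}$. For $0<p\le1$, its volume is below $p\lambda^{-d}$ with probability at most $p(1+\ln(1/p))^{d-1}$.*

Indeed, a spacing of $j\le\lambda$ points has mean $1/(j+1)$, and it is at most $s$ with probability at most $\lambda s$. Thus $\lambda^d$ times the volume stochastically dominates a product of $d$ independent uniform variables. That product has distribution function $p\sum_{i<d}\ln^i(1/p)/i!$.
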